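# Online Learning for Linear-Quadratic Control over Lossy or Costly Links: Logarithmic Regret with the Optimal Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a controller that regulates an unknown linear system by sending inputs over a communication link. The link may drop packets with an unknown probability, and each transmission may carry a price. If the link is perfect and free, the problem is adaptive linear-quadratic regulation, whose optimal regret is of order $\sqrt T$. The best bound known to us for a lossy link is also $\tilde O(\sqrt T)$. We show that any positive drop probability or price makes the optimal regret logarithmic, provided that there are no more inputs than states. We first characterize the optimal policy for a known system and prove that its idle slots make all parameters identifiable. We then develop a learning algorithm with regret $(\Gamma(\theta)+o(1))\log T$ for almost every parameter $\theta$, where $\Gamma(\theta)>0$. No algorithm improves on this constant on a set of positive measure.

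## 1 Introduction

Feedback loops in factories, vehicles and power grids are increasingly closed over wireless links. These links lose packets, and using them consumes energy. For a known plant, control under packet losses is well understood [8, 11, 20], and the tradeoff between control performance and communication is the subject of event-triggered control [10]. In practice, the plant and the channel often have to be learned during operation. This paper determines the optimal regret of that learning problem.

Most of the literature concerns the linear-quadratic regulator (LQR) with a perfect link. There, regret $\tilde O(\sqrt T)$ is attainable [2, 17], and order $\sqrt T$ is necessary [21]. The obstacle is that a linear feedback $u=Kx$ reveals only $A+BK$, which does not determine the optimal gain [18]. Logarithmic or polylogarithmic regret has been obtained when part of the model is known in advance [6, 12]. Liu [16] recently characterized the prior structure that permits this. Such rates are also known for minimum-variance control [14], degenerate LQR [25], and episodic problems under an identifiability condition [5].

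For a lossy link with unknown plant and channel, Singh and Kumar [22] proved regret $\tilde O(\sqrt T)$. General results for Markov jump systems [19] give the same order. When transmissions have a price, the optimal policy is nonlinear and has no closed form. General bounds for episodic nonlinear control are again of order $\sqrt T$ [13]. To our knowledge, the optimal order was open for both kinds of link.

These problems differ from LQR because the optimal closed loop contains slots in which no input reaches the plant. Such slots reveal $A$ separately from $B$. Learning for free in idle slots is a known idea in scheduling [4, 23], including idle slots caused by a transmission price [3]. Two further difficulties arise in control. Packet losses can make the state heavy-tailed. A price makes the optimal policy discontinuous, so it is unclear whether a parameter error $\varepsilon$ costs only $O(\varepsilon^2)$.

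*Contributions.* We prove that the optimal policy has a threshold structure and nonsingular Fisher information $\mathcal I$. For almost every parameter, the cost of a parameter error is asymptotically a nonzero quadratic form $H$. This follows from semiconcavity of the optimal cost and needs no margin assumption. We then give an algorithm with regret $(\operatorname{tr}(H\mathcal I^{-1})+o(1))\log T$ (Theorem 1) and a matching lower bound (Theorem 2). The only stability assumption is that a mean-square stabilizing gain is given. *As far as we know, these are the first logarithmic regret bounds for a fully unknown plant controlled over a lossy or costly link.*

## 2 System Model and Problem Statement

### 2.1 Plant and Link Model

The state $x_t\in\mathbb R^n$ and the input $u_t\in\mathbb R^m$, with $m\le n$, satisfy
$$x_{t+1}=Ax_t+\gamma_tBu_t+w_t,\qquad x_0=0. \tag{1}$$
The variables $w_t\sim\mathcal N(0,I)$ and $\gamma_t\sim\mathrm{Bernoulli}(\mu)$ are all independent. Choosing $u_t=0$ means staying idle. Any other choice is a transmission, after which an acknowledgment reveals $\gamma_t$. The controller observes the state. A slot costs
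$$\ell(x,u)=x^\top Qx+u^\top Ru+\lambda\mathbf 1\{u\ne0\}, \tag{2}$$
where $Q,R\succ0$ and the price $\lambda\ge0$ are known. We treat two cases together.

- *Lossy link:* $\lambda\ge0$, and the unknown parameter is $\theta=(A,B,\mu)$ with $0<\mu<1$.
- *Reliable but costly link:* $\lambda>0$ and $\mu=1$, and the unknown parameter is $\theta=(A,B)$. All terms concerning estimation of $\mu$ are then omitted.

*Parameter space.* We regard $\theta$ as a vector in $\mathbb R^d$. The controller is given a gain $K_0$. Let $\Theta$ be the open set of parameters for which $x_{t+1}=(A+\gamma_tBK_0)x_t$ is mean-square stable, $A$ is invertible, and $B$ has rank $m$. The last two conditions exclude only a Lebesgue null set.

### 2.2 Problem Statement

A policy chooses $u_t$, possibly at random, from the observations so far. It knows neither $\theta$ nor the horizon. Let $\rho(\theta)$ be the optimal long-run average cost when $\theta$ is known. The regret is
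$$\mathrm{Reg}_T(\theta)=\mathbb E_\theta\sum_{t<T}\ell(x_t,u_t)-T\rho(\theta). \tag{3}$$
We seek its smallest attainable growth rate, including the leading constant.

*Notation.* Write $z=(x,u)$, $\langle z\rangle=1+|z|$ and $|x|_P^2=x^\top Px$. For a function $F$, put
$$\bar F(y)=\mathbb EF(y+w_0),\qquad \mathcal P_\theta F(z)=\mu\bar F(Ax+Bu)+(1-\mu)\bar F(Ax).$$
We use two properties of Gaussian smoothing. If $|F|\le\langle x\rangle^r$, then $\bar F$ is real analytic and each of its derivatives is $O(\langle y\rangle^r)$. If $F_j\to F$ almost everywhere (a.e.) under such a common bound, then $\bar F_j\to\bar F$ locally uniformly, together with all derivatives.

## 3 The Case When the Plant and the Link Are Known

### 3.1 Structure of the Optimal Policy

We start from the classical solution for $\lambda=0$ [8]. For $\theta\in\Theta$ there is a unique $P\succ0$ such that, with $S=R+\mu B^\top PB$ and $K=-\mu S^{-1}B^\top PA$,
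$$x^\top Qx+u^\top Ru+\mathbb E|Ax+\gamma Bu+w|_P^2=|x|_P^2+\operatorname{tr}P+|u-Kx|_S^2. \tag{4}$$
The value $|x|_P^2$ is the least expected total cost of a linear feedback in the noiseless system started at $x$. The gain $K$ is mean-square stabilizing and has rank $m$. By the implicit function theorem, $P$ and $K$ are smooth in $\theta$.

Fix $\theta\in\Theta$. By (4), $\mathbb E|(A+\gamma BK)x|_P^2\le|x|_P^2-x^\top Qx$. Continuity then gives $p>2$, $\kappa<1$ and a closed ball $N\subset\Theta$ around $\theta$ such that
$$\big(\mathbb E_{\theta'}|(A'+\gamma B'K_{\theta''})x|_P^p\big)^{1/p}\le\kappa|x|_P\qquad(\theta',\theta''\in N). \tag{5}$$
We may assume the same for $K_0$, in its own Lyapunov norm. Constants $C,c>0$ and $\varrho<1$ may depend on $\theta$ and change between lines, but are uniform over $N$.

Call a stationary policy *tame* if $u=K_{\theta''}x+v$, where $\theta''\in N$ and $v$ is a possibly randomized function of $x$ bounded by a fixed constant. Call a function *nearly quadratic* if it is a quadratic form plus $O(\langle x\rangle)$.

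**Lemma 1.** *Let $\mathcal K$ be the transition kernel of a tame policy in a system $\theta'\in N$, and let $1\le r\le p$.*

*(i) $\mathcal K$ contracts, by a factor $\varrho$, a seminorm equivalent to $\inf_a\sup_x|F(x)-a|/\langle x\rangle^r$.*

*(ii) We have $\mathbb E_x|x_t|^r\le C\varrho^t|x|^r+C$. There is a unique invariant law $\nu$, and its density is uniformly bounded below on each compact set. If $|f|\le\langle x\rangle^r$, then $|\mathcal K^tf-\nu f|\le C\varrho^t\langle x\rangle^r$. Hence the Poisson solution $\mathcal Sf=\sum_{t\ge0}(\mathcal K^tf-\nu f)$ is $O(\langle x\rangle^r)$ and satisfies $\mathcal Sf-\mathcal K\mathcal Sf=f-\nu f$.*

*(iii) If $f$ is nearly quadratic, so is $\mathcal Sf$, with uniform constants.*

*The same holds with $K_0$ in place of $K_{\theta''}$.*

*Proof.* We use Harris' theorem in the following form [9]. Suppose that $\mathcal KL\le\kappa L+C$ for some $L\ge0$, and that the measures $\mathcal K(x,\cdot)$ share a nonzero minorant on $\{L\le b\}$ for some $b>2C/(1-\kappa)$. Then $\mathcal K$ strictly contracts $\inf_a\sup_x|F(x)-a|/(1+\beta L(x))$ for some $\beta>0$. Both $\beta$ and the contraction factor depend only on the constants in these conditions.

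For $L=|x|_P^r$, the first condition follows from (5) and Minkowski's inequality. The second holds because the noise is Gaussian. This proves (i) and (ii). The density bound follows by taking one step from a fixed ball of $\nu$-measure at least $1/2$.

For (iii), let $x^\top Fx$ be the quadratic part of $f$. With $\Phi=A'+\gamma B'K_{\theta''}$, solve $\tilde F=F+\mathbb E\Phi^\top\tilde F\Phi$ and set $f_0=x^\top\tilde Fx$. Then $f_1=f-f_0+\mathcal Kf_0$ is $O(\langle x\rangle)$, and $\mathcal Sf=f_0-\nu f_0+\mathcal Sf_1$. ∎

**Lemma 2.** *There is a continuous $h_\theta$ with $\bar h_\theta(0)=0$ such that $V_\theta=|x|_P^2+h_\theta$ solves*
$$\rho(\theta)+V_\theta(x)=\min_u\{\ell(x,u)+\mathcal P_\theta V_\theta(x,u)\}. \tag{6}$$
*Define the gap $\delta_\theta=\ell+\mathcal P_\theta V_\theta-V_\theta-\rho(\theta)\ge0$. For $\theta',\theta''\in N$:*

*(i) $|h_{\theta'}(x)-h_{\theta'}(y)|\le C(1+|x-y|)$, so each derivative of $\bar h_{\theta'}$ of positive order is bounded.*

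*(ii) $\delta_{\theta'}(x,u)\ge c|u-K_{\theta'}x|^2-C$.*

*(iii) $|h_{\theta'}(x)-h_{\theta''}(x)|\le C|\theta'-\theta''|\langle x\rangle$.*

*If $\lambda=0$, then $h_\theta=0$ and $\rho(\theta)=\operatorname{tr}P$.*

*Proof.* By (4), we must solve $\mathcal T_\theta h=h+\text{constant}$, where
$$\mathcal T_\theta h(x)=\min_u\{|u-Kx|_S^2+\lambda\mathbf 1\{u\ne0\}+\mathcal P_\theta h(x,u)\}.$$
For $\alpha\in(0,1)$, the contraction $h\mapsto\mathcal T_\theta(\alpha h)$ has a continuous fixed point with $0\le h^\alpha\le\lambda/(1-\alpha)$. Let $\Lambda<\infty$ be the Lipschitz constant of $\bar h^\alpha$ in the norm of (5). If $u$ is optimal at $x$, use $u+K(y-x)$ at $y$. By (5),
$$h^\alpha(y)-h^\alpha(x)\le\lambda+\kappa\Lambda|y-x|_P.$$
Thus $h^\alpha$ is within $\lambda$ of the $\kappa\Lambda$-Lipschitz function $\inf_y\{h^\alpha(y)+\kappa\Lambda|x-y|_P\}$. Smoothing gives $\Lambda\le\kappa\Lambda+C\lambda$. So $\Lambda$ is bounded uniformly in $\alpha$, and likewise over $N$.

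Whenever $\bar h$ is $\Lambda$-Lipschitz, the objective at $u=Kx+v$ exceeds its value at $Kx$ by at least $|v|_S^2-\Lambda|Bv|_P-\lambda$. Minimizers therefore have bounded $v$.

Along a sequence $\alpha\to1$, the functions $\bar h^\alpha-\bar h^\alpha(0)$ converge locally uniformly and $(1-\alpha)\bar h^\alpha(0)$ converges. The fixed-point equation then gives locally uniform convergence of $h^\alpha-\bar h^\alpha(0)$. By dominated convergence, the limit solves the required equation. It satisfies (i) and (ii).

For (iii), fix $h$ with $\bar h$ Lipschitz and regard $\mathcal T_\theta h(x)$ as the minimum of two branches. The transmitting branch, written as a minimum over bounded $v$, is $C\langle x\rangle$-Lipschitz in $\theta$. The idle branch is $|Kx|_S^2+\bar h(Ax)$. Its $\theta$-derivative is $O(\langle x\rangle)$ wherever it is active, because $|Kx|$ is then bounded. Hence
$$|\mathcal T_{\theta'}h-\mathcal T_{\theta''}h|\le C|\theta'-\theta''|\langle x\rangle.$$
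Let $F=h_{\theta'}-h_{\theta''}$. The difference $\mathcal T_{\theta'}h_{\theta'}-\mathcal T_{\theta'}h_{\theta''}$ lies between the values of $\mathcal P_{\theta'}F$ at the two minimizers. It therefore equals $\mathcal KF$ for a tame mixture of them. Thus
$$F=\mathcal KF+\text{constant}+O(|\theta'-\theta''|\langle x\rangle).$$
Lemma 1(i) with $r=1$, together with $\bar F(0)=0$, gives (iii). The same argument shows that $h_\theta$ is unique among normalized solutions satisfying (i).

It remains to check that the constant in (6) is the optimal average cost. For any policy with finite expected costs, telescoping gives
$$\mathrm{Reg}_T=\mathcal R_T+V_\theta(0)-\mathbb EV_\theta(x_T),\qquad \mathcal R_T:=\mathbb E\sum_{t<T}\delta_\theta(z_t), \tag{7}$$
where $\mathrm{Reg}_T$ is computed with that constant. If the average cost is finite, $\mathbb E|x_T|^2$ is bounded along a subsequence, so the average cost is at least the constant. A minimizer of (6) is tame and attains it. ∎

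Let $\pi_\theta(x)$ be a jointly measurable minimizer of (6). Put $G=\bar V_\theta$, and define the benefit of transmitting by
$$D(\zeta)=\mu G(\zeta)-\min_u\{u^\top Ru+\mu G(\zeta+Bu)\}.$$

**Lemma 3.** *(i) The policy $\pi_\theta$ is idle if $D(Ax)<\lambda$ and transmits if $D(Ax)>\lambda$. If $\lambda>0$, it is idle on a nonempty open set.*

*(ii) For a.e. $x$ the following holds. If $\theta_j\to\theta$ and $\delta_{\theta_j}(x,u_j)\to0$, then $u_j\to\pi_\theta(x)$ and $\mathbf 1\{u_j\ne0\}\to\mathbf 1\{\pi_\theta(x)\ne0\}$.*

*Proof.* The threshold rule restates (6). The coercive function $G$ has a minimizer $y_0$. Since $D$ is continuous and $D(y_0)=0$, the policy is idle near $A^{-1}y_0$ when $\lambda>0$.

By Lemma 2(ii)–(iii) and invertibility of $A$, part (ii) reduces to two claims for a.e. $\zeta$: the minimizer in $D(\zeta)$ is unique, and $D(\zeta)\ne\lambda$.

If $u$ is a minimizer and $y=\zeta+Bu$, the first-order condition gives
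$$u=u(y):=-\tfrac\mu2R^{-1}B^\top\nabla G(y),\qquad \zeta=\zeta(y):=y-Bu(y). \tag{8}$$
The minimum value is locally Lipschitz in $\zeta$, hence differentiable a.e. Where it is differentiable, its gradient equals $\mu\nabla G(y)$ for every minimizer. Then (8) determines $u$, which proves the first claim.

If $\lambda=0$, the second claim holds because $D(Ax)=|Kx|_S^2$. If $\lambda>0$, then $D(\zeta)=\lambda$ implies $\zeta=\zeta(y)$ for a solution of
$$\mu G(\zeta(y))-\mu G(y)-u(y)^\top Ru(y)=\lambda.$$
The left side is analytic on $\mathbb R^n$ and vanishes at $y_0$. The solutions therefore form a null set, and so does their image under the smooth map $\zeta(\cdot)$. ∎

Let $\phi_t=(x_t,\gamma_tu_t)$, which is observed. In the stationary optimal loop, let $\Sigma=\mathbb E\phi\phi^\top$ and $q=\mathbb P(u\ne0)$. The Fisher information per slot is given by
$$|\Delta|_{\mathcal I}^2=\operatorname{tr}\big([\Delta_A\ \Delta_B]\,\Sigma\,[\Delta_A\ \Delta_B]^\top\big)+\frac{q\,\Delta_\mu^2}{\mu(1-\mu)}. \tag{9}$$

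**Lemma 4.** *$\mathcal I\succ0$ for every $\theta\in\Theta$.*

*Proof.* The invariant law is equivalent to Lebesgue measure, and $\pi_\theta(x)=Kx+O(1)$. Hence $q>0$. Suppose that $a^\top x+\gamma b^\top\pi_\theta(x)=0$ almost surely. If $\mu<1$, the event $\gamma=0$ forces $a=0$. If $\lambda>0$, the open idle set forces $a=0$. In both cases $b^\top\pi_\theta(x)=0$ a.e., so $b^\top K=0$. Since $K$ has rank $m$, we get $b=0$. ∎

**Remark 1.** This is the only step that fails for a perfect and free link. In that case $\phi=(x,Kx)$, and $\Sigma$ is singular.

### 3.2 The Cost of a Parameter Error

Let $J(\theta_1,\theta_2)$ be the average cost of $\pi_{\theta_1}$ in the system $\theta_2$. For parameters in $N$, the difference $J(\theta_1,\theta_2)-\rho(\theta_2)$ is the stationary mean of $\delta_{\theta_2}$.

**Lemma 5.** *Let $\theta_j,\theta_j'\to\theta$. Let $\mathcal K_j,\nu_j,\mathcal S_j$ belong to $\pi_{\theta_j}$ in the system $\theta_j'$, and let $\mathcal K,\nu,\mathcal S$ belong to $\pi_\theta$ in the system $\theta$. If $f_j\to f$ a.e. and $|f_j|\le C\langle x\rangle^2$, then $\nu_jf_j\to\nu f$ and $\mathcal S_jf_j\to\mathcal Sf$ a.e.*

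*Proof.* We have $\bar f_j\to\bar f$ locally uniformly, and $\pi_{\theta_j}\to\pi_\theta$ a.e. by Lemma 3. Thus $\mathcal K_jf_j\to\mathcal Kf$ a.e. By induction, $\mathcal K_j^tf_j\to\mathcal K^tf$ a.e. for each $t$. Both conclusions follow from the uniform geometric bound in Lemma 1(ii). ∎

We now derive an identity used in both the upper and the lower bound. Define
$$f_\theta(z)=\nabla_{\theta'}\mathcal P_{\theta'}V_\theta(z)\big|_{\theta'=\theta}.$$
By Lemma 2(i), the components of $f_\theta(x,\pi_\theta(x))$ are nearly quadratic. Let $g(\theta)$ be their stationary mean in the optimal loop, and let $U_\theta$ be their Poisson solution, which is also nearly quadratic. The function
$$e_\theta=f_\theta+\mathcal P_\theta U_\theta-U_\theta-g(\theta)$$
vanishes when $u=\pi_\theta(x)$. For $\theta'=\theta+\Delta$ and $F=V_\theta+\Delta\cdot U_\theta$, substitution gives
$$\ell+\mathcal P_{\theta'}F-F=\rho(\theta)+\Delta\cdot g(\theta)+\delta_\theta+\Delta\cdot e_\theta+r_\Delta, \tag{10}$$
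where
$$r_\Delta=(\mathcal P_{\theta'}-\mathcal P_\theta)V_\theta-\Delta\cdot f_\theta+(\mathcal P_{\theta'}-\mathcal P_\theta)(\Delta\cdot U_\theta).$$
The second $\theta'$-derivative of $\mathcal P_{\theta'}V_\theta$ and the first of $\mathcal P_{\theta'}U_\theta$ are $O(\langle z\rangle^2)$. The next derivatives are $O(\langle z\rangle^3)$. Let $m_\theta(z)$ be the symmetric matrix of the quadratic Taylor term of $r_\Delta(z)$. It is continuous in $z$, and
$$|m_\theta|\le C\langle z\rangle^2,\qquad |r_\Delta-\Delta^\top m_\theta\Delta|\le C|\Delta|^2\langle z\rangle^2\min\{1,|\Delta|\langle z\rangle\}. \tag{11}$$
These statements hold uniformly when the base point $\theta$ is replaced by any point of $N$.

**Lemma 6.** *For every $\theta\in\Theta$, $J(\theta+\Delta,\theta)-\rho(\theta)=o(|\Delta|)$. For a.e. $\theta\in\Theta$, there is a matrix $H\succeq0$ such that*
$$\begin{aligned}J(\theta+\Delta,\theta)-\rho(\theta)&=|\Delta|_H^2+o(|\Delta|^2),\\ J(\theta,\theta+\Delta)-\rho(\theta+\Delta)&=|\Delta|_H^2+o(|\Delta|^2).\end{aligned} \tag{12}$$
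*If $\lambda=0$, then (12) holds for every $\theta\in\Theta$.*

*Proof.* Apply (10) with base point $\theta_1$, with $\Delta=\theta_2-\theta_1$, and with $u=\pi_{\theta_1}(x)$. Integrate against the invariant law of $\pi_{\theta_1}$ in the system $\theta_2$. Uniformly on $N$, this gives
$$\rho(\theta_2)\le J(\theta_1,\theta_2)=\rho(\theta_1)+\Delta\cdot g(\theta_1)+O(|\Delta|^2). \tag{13}$$

Let $\theta_1,\theta_2\to\theta$. Lemmas 2, 3 and 5 give $g(\theta_1)\to g(\theta)$ and $U_{\theta_1}\to U_\theta$ a.e. Hence $m_{\theta_1}\to m_\theta$ locally uniformly. Let $M$ be the stationary mean of $m_\theta$ in the optimal loop. By Lemma 5, (11) and the bounded $p$-th moments, the remainder in (13) is $\Delta^\top M\Delta+o(|\Delta|^2)$.

Using (13) in both directions gives
$$0\le J(\theta+\Delta,\theta)-\rho(\theta)\le\Delta\cdot\big(g(\theta)-g(\theta+\Delta)\big)+C|\Delta|^2=o(|\Delta|).$$

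Inequality (13) also shows that $\rho(\theta')-C|\theta'|^2$ is concave on $N$, with supergradient $g(\theta')-2C\theta'$. Alexandrov's theorem [26, Theorem 14.25] states that, at a.e. point, a concave function has a second-order expansion and its supergradients have the corresponding first-order expansion. So for a.e. $\theta$ there is a symmetric matrix $\rho''$ with
$$\begin{aligned}\eta_\Delta:=\rho(\theta+\Delta)-\rho(\theta)-\Delta\cdot g(\theta)&=\tfrac12\Delta^\top\rho''\Delta+o(|\Delta|^2),\\ g(\theta+\Delta)-g(\theta)&=\rho''\Delta+o(|\Delta|).\end{aligned} \tag{14}$$
Substitution into (13) proves (12) with $H=M-\frac12\rho''$. This matrix is positive semidefinite because the left sides of (12) are nonnegative. If $\lambda=0$, then $\rho=\operatorname{tr}P$ is smooth and (14) always holds. ∎

We call $\theta$ *regular* if (14) holds. The next lemma compares the gaps of nearby systems.

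**Lemma 7.** *Let $\theta'=\theta+\Delta\in N$. Then*
$$\delta_{\theta'}(x,\pi_\theta(x))+\delta_\theta(x,\pi_{\theta'}(x))\le C\big(|\Delta|\langle x\rangle+|\Delta|^2\langle x\rangle^2\big). \tag{15}$$
*For a suitable additive constant, $W_\Delta=V_{\theta'}-V_\theta-\Delta\cdot U_\theta+\text{constant}$ is bounded in absolute value by the right side of (15), and $W_\Delta/|\Delta|\to0$ a.e. along any sequence $\Delta\to0$. For all $z$,*
$$\delta_{\theta'}=\delta_\theta+\Delta\cdot e_\theta+r_\Delta-\eta_\Delta+\mathcal P_{\theta'}W_\Delta-W_\Delta. \tag{16}$$

*Proof.* Identity (16) follows from (10). The left side of (15) is the difference between the values of $\mathcal P_{\theta'}V_{\theta'}-\mathcal P_\theta V_\theta$ at the two actions. By Lemma 2, this function has $u$-gradient $O(|\Delta|\langle z\rangle)$. The left side is therefore at most
$$C|\Delta|\langle x\rangle\,|\pi_\theta(x)-\pi_{\theta'}(x)|.$$
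The last factor is at most $C(1+|\Delta||x|)$, which proves (15). That factor also tends to zero a.e., so the left side of (15) is $o(|\Delta|)$ a.e.

Setting $u=\pi_\theta(x)$ in (16) shows that, for a suitable constant, $W_\Delta$ is the Poisson solution of $(r_\Delta-\delta_{\theta'})(x,\pi_\theta(x))$ for $\pi_\theta$ in the system $\theta'$. Split this function according to the two terms of (15) and apply Lemma 1(ii) with $r=1$ and $r=2$. This bounds $W_\Delta$. Dividing by $|\Delta|$ and applying Lemma 5 gives the convergence. ∎

For regular $\theta$, define
$$\Gamma(\theta)=\operatorname{tr}(H\mathcal I^{-1}).$$
A constant of this form also governs offline learning of controllers [27].

**Lemma 8.** *$0<\Gamma(\theta)<\infty$ for every regular $\theta$.*

*Proof.* By Lemma 4, it suffices to show that $H\ne0$. Suppose that $H=0$. Let $\Delta_0=(A,B,0)$ and $\theta_s=\theta+s\Delta_0$, so that both matrices are multiplied by $1+s$. Put
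$$\Xi(y)=y\cdot\nabla G(y)+\Delta_0\cdot\bar U_\theta(y).$$

Take $x$ with $u=\pi_\theta(x)\ne0$, and let $y=Ax+Bu$. By (8) and Lemma 7,
$$\nabla_u\delta_{\theta_s}(x,u)=2Ru+\mu(1+s)B^\top\nabla\bar V_{\theta_s}((1+s)y)=s\mu B^\top\nabla\Xi(y)+o(s).$$
Apart from the price term, $\delta_{\theta_s}(x,\cdot)$ has a bounded Hessian. A gradient step from $u$ cannot increase the price term, so $\delta_{\theta_s}(x,u)\ge c|\nabla_u\delta_{\theta_s}(x,u)|^2$.

By (12), the stationary mean of $\delta_{\theta_s}(x,\pi_\theta(x))$ is $o(s^2)$. The density bound in Lemma 1 and Fatou's lemma then give $B^\top\nabla\Xi(y)=0$ for a.e. transmitting state $x$. These states have positive measure and satisfy $x=A^{-1}\zeta(y)$. The corresponding points $y$ thus do not form a null set. By analyticity, $B^\top\nabla\Xi\equiv0$, so $\Xi$ is constant on the range of $B$.

Let $\dot P$ be the derivative of $P_{\theta_s}$ at $s=0$. Under any linear feedback, the scaling multiplies the noiseless cost of slot $t$ by $(1+s)^{2t}$. Hence $\dot P\succeq0$. Divide the definition of $W_{s\Delta_0}$ by $s$ and let $s\to0$. Its additive constant is $O(s)$, as seen at $x=0$, so Lemmas 2(iii) and 7 give $\Delta_0\cdot U_\theta=x^\top\dot Px+O(\langle x\rangle)$. Therefore
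$$\Xi(y)=y^\top(2P+\dot P)y+O(\langle y\rangle).$$
This is unbounded on the range of $B$, a contradiction. ∎

## 4 Asymptotically Optimal Learning

### 4.1 A Learning Algorithm with Logarithmic Regret

Lemma 4 shows that the optimal loop gathers information about every parameter at a linear rate. Our algorithm therefore follows the policy that is optimal for its current estimate. As in classical self-tuning regulators [14], it probes only when the data are inadequate.

**Algorithm 1.** Epoch $k=0,1,\dots$ starts at $t_k=k^5$ and has length $L_k=t_{k+1}-t_k$. At its start:

1. Compute $\mathbf G_k=\sum_{s<t_k}\phi_s\phi_s^\top$ and the number $n_k$ of transmissions so far.
2. Test whether $k\ge1$, $\mathbf G_k\succeq t_k^{0.9}I$, $n_k\ge t_k^{0.9}$, and all states and inputs so far, including $x_{t_k}$, have norm at most $e^k$.
3. If the test passes, form $\hat\theta_k$ from $[\hat A\ \hat B]=\big(\sum_{s<t_k}x_{s+1}\phi_s^\top\big)\mathbf G_k^{-1}$ and the fraction $\hat\mu$ of successful transmissions.
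4. If the test passes and $\hat\theta_k\in\Theta$, apply $\pi_{\hat\theta_k}(x_t)$, clipped to norm $k\langle x_t\rangle$, throughout the epoch.
5. Otherwise *probe* throughout the epoch: apply $K_0x_t+v_t$, with independent $v_t$ uniform on the unit ball.

**Theorem 1.** *Algorithm 1 satisfies*
$$\mathrm{Reg}_T(\theta)=(\Gamma(\theta)+o(1))\log T$$
*for every regular $\theta$. This covers a.e. $\theta\in\Theta$, and every $\theta\in\Theta$ if $\lambda=0$. For all $\theta\in\Theta$, the regret is $o(\sqrt T)$.*

**Remark 2.** For $\lambda=0$ the constant is explicit. Let $X$ be the stationary second moment of the state, and let $\dot K$ be the derivative of $K$ in direction $\Delta$. Then
$$|\Delta|_H^2=\operatorname{tr}(\dot K^\top S\dot KX),\qquad q=1,\qquad \Sigma=\begin{pmatrix}X&\mu XK^\top\\ \mu KX&\mu KXK^\top\end{pmatrix}.$$
The Schur complement of $X$ in $\Sigma$ is $\mu(1-\mu)KXK^\top$. As $\mu\to1$, the information vanishes in the directions $(\Delta_A,\Delta_B)=(-EK,E)$. These are the directions behind the $\sqrt T$ lower bound of [21].

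*Proof of Theorem 1.* Finitely many epochs contribute a finite amount, so we take $k$ large. Clipping is then inactive when $\hat\theta_k\in N$. Write $\Delta_k=\hat\theta_k-\theta$.

*Step 1: estimates that pass the test are accurate.* The self-normalized bound [1, Theorem 1] states that, for each coordinate $i$ and with probability at least $1-e^{-b}$,
$$\Big|\sum_{s<t_k}w_{s,i}\phi_s\Big|^2_{(\mathbf G_k+I)^{-1}}\le\log\det(\mathbf G_k+I)+2b.$$
When the test passes, the log-determinant is at most $Ck$. For $\hat\mu$, use Hoeffding's inequality and a union bound over $n_k$. Together these give
$$\mathbb P(\text{test passes},\ |\Delta_k|>\varepsilon)\le\exp(Ck-c\varepsilon^2k^{4.5}),\qquad 0<\varepsilon\le1. \tag{17}$$

*Step 2: moments stay bounded.* If epoch $k$ probes or uses $\hat\theta_k\in N$, Lemma 1 bounds the conditional mean of $|x_{t_k+i}|^p$ by $C\varrho^i|x_{t_k}|^p+C$ for $i\le L_k$.

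In the remaining case, the test and the clipping bound all conditional $p$-th moments in the epoch by $\exp(Ck^4\log k)$. By (17), this case has probability at most $\exp(Ck-ck^{4.5})$, so its contribution is bounded. Hence
$$\mathbb E|x_{t_{k+1}}|^p\le C\varrho^{L_k}\mathbb E|x_{t_k}|^p+C,$$
and it follows that $\sup_t\mathbb E|z_t|^p<\infty$.

*Step 3: information grows linearly.* Let $F_s$ be a fixed bounded function of $(x_s,u_s,\gamma_s)$, and suppose that epoch $k$ probes or uses $\hat\theta_k\in N$. Within the epoch, the conditional mean of $F_{s+k^2}$ given the history up to $x_s$ is within $C\varrho^{k^2}\langle x_s\rangle$ of its stationary mean. The deviations from these conditional means split into $k^2$ bounded martingale difference sequences, each of length at least $k^2$. Fix $\varepsilon>0$. Azuma's and Markov's inequalities show that the epoch average is within $\varepsilon$ of the stationary mean, except with probability $Ce^{-ck}$.

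Apply this to $\mathbf 1\{u\ne0\}$ and to $\phi\phi^\top\chi(\phi)$, where $0\le\chi\le1$ is a continuous cutoff equal to one on a large ball. Under probing, their stationary means are positive and positive definite. Under $\pi_{\hat\theta_k}$ with $|\Delta_k|\le t_k^{-1/4}$, the same holds uniformly for large $k$, by Lemmas 3–5.

Sum over the epochs in $[k/2,k)$, and use (17) with $\varepsilon=t_j^{-1/4}$ in epoch $j$. By Step 2, the norm test fails with probability at most $Ct_ke^{-2k}$. Consequently the event
$$\mathcal E_k=\{\text{test passes},\ \mathbf G_k\succeq ct_kI,\ n_k\ge ct_k,\ |\Delta_k|\le t_k^{-1/4}\}$$
has probability at least $1-Ce^{-ck}$. Late epochs thus use accurate estimates with probability tending to one. Lemma 5 and Step 2, which lets us remove the cutoff, now give
$$\mathbf G_k/t_k\to\Sigma,\qquad n_k/t_k\to q\qquad\text{in }L^1.$$

*Step 4: the estimator is efficient.* Consider the score martingale
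$$Y_t=\sum_{s<t}\Big(w_s\phi_s^\top,\ \frac{\mathbf 1\{u_s\ne0\}(\gamma_s-\mu)}{\mu(1-\mu)}\Big). \tag{18}$$
Then $\Delta_k=\mathcal I_k^{-1}Y_{t_k}$, where $\mathcal I_k$ is (9) with $(\mathbf G_k,n_k)$ in place of $(\Sigma,q)$. Step 3 gives $\mathbb EY_{t_k}Y_{t_k}^\top/t_k\to\mathcal I$. Burkholder's inequality and Step 2 give $\mathbb E|Y_t|^p\le Ct^{p/2}$. The matrices $t_k\mathcal I_k^{-1}\mathbf 1_{\mathcal E_k}$ are bounded and converge in probability to $\mathcal I^{-1}$. By uniform integrability,
$$t_k\,\mathbb E[\Delta_k\Delta_k^\top;\mathcal E_k]\to\mathcal I^{-1}. \tag{19}$$

*Step 5: summing the gaps.* On $\mathcal E_k$, Lemma 1(ii) and (15) show that the conditional expected sum of gaps in epoch $k$ is
$$L_k\big(J(\hat\theta_k,\theta)-\rho(\theta)\big)+O\big(t_k^{-1/4}\langle x_{t_k}\rangle^2\big).$$
Since $\delta_\theta\le C\langle z\rangle^2$, Hölder's inequality and Step 2 bound the contribution of $\mathcal E_k^c$ by $CL_ke^{-ck}$. Both error terms have summable expectations.

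For regular $\theta$, (12) and (19) show that the main term has expectation $(\Gamma+o(1))L_k/t_k$. Now $\sum_{1\le j<k}L_j/t_j\sim\log t_k$, and $\mathcal R_T$ is nondecreasing. Hence $\mathcal R_T=(\Gamma+o(1))\log T$.

For general $\theta$, Lemma 6 and (19) bound the expected main term by $o(L_k/\sqrt{t_k})$, which sums to $o(\sqrt T)$. Finally, (7) and Step 2 give $\mathrm{Reg}_T=\mathcal R_T+O(1)$. ∎

### 4.2 A Matching Lower Bound

**Theorem 2.** *For every policy and for a.e. $\theta\in\Theta$,*
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}_T(\theta)}{\log T}\ge\Gamma(\theta).$$

**Remark 3.** An exceptional set is unavoidable, because the fixed policy $\pi_\theta$ has bounded regret at $\theta$. Theorem 2 says that such gains are confined to null sets. The last step of its proof follows Le Cam's treatment of superefficient estimators [15].

We first show that every policy with small regret has the statistics of the optimal loop.

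**Lemma 9.** *Suppose that $\mathcal R_t=o(t)$ in the system $\theta$.*

*(i) We have $\mathbb E|x_t|^2=o(t)$ and*
$$\lim_{b\to\infty}\limsup_{t\to\infty}\frac1t\sum_{s<t}\mathbb E[\langle z_s\rangle^2;|z_s|>b]=0.$$

*(ii) Let $f(z,\mathbf 1\{u\ne0\},\gamma)$ be continuous in $z$ for fixed values of its two binary arguments, with $|f|\le C\langle z\rangle^2$. Its time average converges in $L^1$ to its stationary mean in the optimal loop.*

*Proof.* By Lemma 2(ii), write $u_s-Kx_s=v_s'+v_s''$, where $|v_s'|\le C$ and $|v_s''|^2\le C\delta_\theta(z_s)$. By linearity, $x_s=x_s'+x_s''$, where $x'$ is driven by the noise and $v'$, and $x''$ is driven by $v''$. Inequality (5) gives $\sup_s\mathbb E|x_s'|^p\le C$ and $\sum_{s\le t}\mathbb E|x_s''|^2\le C\mathcal R_t$. This proves (i).

By (i) and truncation, centering any sequence bounded by $C\langle z_s\rangle^2$ at its one-step conditional means produces a martingale that is $o(t)$ in $L^1$. We may therefore integrate $\gamma$ out of $f$.

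Let $f^*$ and $F$ be the stationary mean and Poisson solution of $f$ in the optimal loop. The function $f+\mathcal P_\theta F-F-f^*$ vanishes at $u=\pi_\theta(x)$. By Lemma 3(ii), for a.e. $x$ it tends to zero as $\delta_\theta(x,u)\to0$. The states $x_s$, $s\ge1$, have uniformly bounded densities, and the time average of $\mathbb E\delta_\theta(z_s)$ tends to zero. Together with (i), this shows that the time average of this function tends to zero in $L^1$. Finally, $\sum_{s<t}(\mathcal P_\theta F(z_s)-F(x_s))$ is a martingale of the above kind plus boundary terms that are $o(t)$ in $L^1$. ∎

*Proof of Theorem 2.* Suppose that the claim fails. Then there are $b>0$ and a compact set $E$ of regular points, with measure $|E|>0$, on which $\Gamma>b$, $H$ is bounded, and $\mathrm{Reg}_T\le b\log T+C$ for all $T\ge1$.

On $E$, the expected cost up to time $2T$ is $O(T)$. Some $s\in[T,2T)$ therefore has $\mathbb E|x_s|^2\le C$. By (7),
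$$\mathcal R_T\le\mathcal R_s\le b\log T+C\qquad\text{uniformly on }E. \tag{20}$$
Fix $a>0$ and let $T_k=\lceil(1+a)^k\rceil$. Define
$$Z_k(\theta')=\sum_{T_k\le s<T_{k+1}}\delta_{\theta'}(z_s)\ge0.$$
In Steps 1–3 we fix $\theta\in E$, and $o_P$ refers to $\mathbb P_\theta$.

*Step 1: the block loss is locally quadratic.* Fix $\tau\in\mathbb R^d$, and put $\Delta=\tau/\sqrt{T_k}$ and $\theta'=\theta+\Delta$. We claim that
$$Z_k(\theta')=\Psi_k(\tau)+o_P(1),\qquad \Psi_k(\tau):=Z_k(\theta)+\tau\cdot\xi_k+a|\tau|_H^2, \tag{21}$$
where $\xi_k=T_k^{-1/2}\sum_{T_k\le s<T_{k+1}}e_\theta(z_s)$.

Sum (16) over the block. By (11), (14) and Lemma 9, the terms $r_\Delta-\eta_\Delta$ sum to $a\tau^\top(M-\frac12\rho'')\tau+o_P(1)$. It remains to show that the terms involving $W=W_\Delta$ sum to $o_P(1)$. Their sum is
$$\sum_s(\mathcal P_{\theta'}-\mathcal P_\theta)W(z_s)+\sum_s\big(\mathcal P_\theta W(z_s)-W(x_{s+1})\big)+W(x_{T_{k+1}})-W(x_{T_k}).$$

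- The boundary terms tend to zero in $L^1$, by Lemmas 7 and 9(i).
- Each term of the first sum is $O(|\Delta|^2\langle z_s\rangle^2)$. To see this, differentiate in the parameter when $|\Delta|\langle z_s\rangle\le1$, and use the bound on $W$ otherwise. The terms are also $o(|\Delta|^2)$ uniformly for bounded $z_s$, because $W/|\Delta|\to0$ a.e. Lemma 9(i) shows that the sum tends to zero in $L^1$.
- The second sum is a martingale. Split $W$ at $|x|=1/|\Delta|$. On the inner part, $W^2/|\Delta|^2\le C\langle x\rangle^2$, and this ratio tends to zero a.e. Bounded densities and Lemma 9(i) make the variance of this part tend to zero. On the outer part, $|W|\le C|\Delta|^2\langle x\rangle^2$, so its contribution tends to zero in $L^1$ by Lemma 9(i).

This proves (21).

*Step 2: the actions define an estimator.* Let $\mathcal C=[-r,r]^d$. Since $Z_k\ge0$, (21) gives $\Psi_k\ge-o_P(1)$ on any fixed finite grid. On each grid cell, the affine part of $\Psi_k$ is minimized at a vertex, and the quadratic part varies by at most a constant times the mesh. Letting the mesh tend to zero gives $\min_{\mathcal C}\Psi_k\ge-o_P(1)$.

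Let $\hat\tau_k$ be a measurable minimizer of $\Psi_k$ over $\mathcal C$. With $\theta$ fixed, it is a function of the observations up to $T_{k+1}$. The first-order optimality condition gives, for each $\tau\in\mathcal C$,
$$Z_k(\theta+\tau/\sqrt{T_k})\ge a|\tau-\hat\tau_k|_H^2-o_P(1). \tag{22}$$

*Step 3: a bound for every estimator.* By Lemma 9(ii), the log-likelihood ratio of $\theta+\tau/\sqrt{T_k}$ to $\theta$, for the observations up to $T_{k+1}$, is
$$\tau\cdot Y_{T_{k+1}}/\sqrt{T_k}-\tfrac{1+a}2|\tau|_{\mathcal I}^2+o_P(1),$$
with $Y$ as in (18). The martingale central limit theorem gives $Y_{T_{k+1}}/\sqrt{T_k}\Rightarrow\mathcal N(0,(1+a)\mathcal I)$. Its Lindeberg condition follows from Lemma 9(i).

We use two standard consequences of this local asymptotic normality [24, Chapters 6, 7 and 9]. First, the local alternatives are contiguous to $\mathbb P_\theta$, so (22) also holds under them. Second, every subsequence of the bounded statistics $\hat\tau_k$ has a further subsequence that converges in law, under each $\tau$, to one randomized estimator based on an observation from $\mathcal N(\tau,((1+a)\mathcal I)^{-1})$.

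Let $\beta_r(\theta)$ be the Bayes risk in this Gaussian experiment for the loss $|\tau-\hat\tau|_H^2$ and the uniform prior on $\mathcal C$. As $r\to\infty$, it tends to the flat-prior risk $\Gamma(\theta)/(1+a)$.

Choose $L$ at least as large as $a|\tau-\tau'|_H^2$ for all $\tau,\tau'\in\mathcal C$ and $\theta\in E$. Put $F_k(\theta')=\mathbb E_{\theta'}\min\{Z_k(\theta'),L\}$. Then (22) and bounded convergence yield
$$\liminf_{k\to\infty}\frac1{|\mathcal C|}\int_{\mathcal C}F_k(\theta+\tau/\sqrt{T_k})\,d\tau\ge a\beta_r(\theta). \tag{23}$$

*Step 4: integration over $E$.* We have $0\le F_k\le L$, and the symmetric difference between $E$ and a translate of $E$ has measure tending to zero with the shift. Integrating (23) and using Fatou's lemma therefore gives
$$a\int_E\beta_r\le\liminf_{k\to\infty}\int_EF_k.$$
By (20), $\sum_{j<k}\int_EF_j\le|E|\,(bk\log(1+a)+C)$. The right side of the last display is thus at most $b|E|\log(1+a)$. Letting $r\to\infty$ and then $a\to0$ gives $\int_E\Gamma\le b|E|$. This contradicts $\Gamma>b$ on $E$. ∎

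## 5 Conclusion

We determined the optimal asymptotic regret for controlling an unknown linear system over a lossy or costly link. Slots in which no input reaches the plant make the optimal loop informative about every parameter. As a result, the optimal regret is $\Gamma(\theta)\log T$ to first order for almost every system, and certainty equivalence with occasional probing attains it.

Several questions remain. Our guarantees are asymptotic and do not describe the transition to $\sqrt T$ regret as the link becomes perfect and free. For $\lambda>0$, the algorithm must solve the Bellman equation (6), and we have not studied the computational cost of doing so. Finally, when $m>n$, the optimal inputs lie in a proper subspace by (8). Lemma 4 then fails, and our results do not apply.
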